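# The Exact Bias of Reweighted Natural Policy Gradient in Distributionally Robust RLHF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust RLHF fine-tunes a policy against the worst prompt distribution in a total variation ball. Mandal, Sasnauskas and Radanović proposed a natural policy gradient (NPG) method for this problem, in which the adversary's weights enter both the gradient and the Fisher matrix. We ask what this method actually optimizes. We show that it can miss the robust optimum even with exact gradients, the full dataset and arbitrarily small steps. For log-linear policies and nearly linear rewards, we determine its worst-case long-run suboptimality exactly, at every radius and every step size up to a full step. For radius $\rho$, smallest prompt probability $\nu>\rho$ and small steps, it is $\rho^4/(4\nu^2(\nu^2-\rho^2))$ times the approximation error of the policy class. At $\rho=\nu$ the method breaks down: an arbitrarily small misspecification can make it learn the wrong answer on every prompt. Finally, we add one term to the adversary's objective and prove that the last iterate then converges linearly to the exact robust optimum.

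## 1 Introduction

A language model is fine-tuned on one distribution of prompts and then used on others. Distributionally robust optimization (DRO) prepares for this by maximizing the worst-case value over nearby distributions. A convenient way to implement it is to keep an existing optimizer and reweight the data by the current worst-case distribution [LCDS20]. For gradient methods this is justified, because the reweighted gradient is a subgradient of the robust loss.

Mandal, Sasnauskas and Radanović [MSR25] apply this recipe to natural policy gradient [Kak01]. Their method reweights the Fisher matrix as well as the gradient, and here the justification is no longer automatic. A robust optimum often lies where several worst-case distributions $q$ are tied, so that a convex combination of their gradients $g_q$ vanishes. The method instead balances the vectors $F_q^{-1}g_q$, and different distributions have different Fisher matrices $F_q$. This raises two questions.

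> *How far from the **robust optimum** does reweighted NPG end up? Can the gap be removed while keeping the **reweighted Fisher matrix**?*

### 1.1 Our Contributions

- **Exact Bias.** We bound the long-run average suboptimality by an explicit constant times the approximation error, and show that this constant is optimal for nearly linear rewards (Theorems 1 and 2). The proof rests on a sharp competitive ratio for averaging adversarially weighted least-squares fits.
- **Breakdown Radius.** With $N$ equally likely prompts and any radius $\rho\ge1/N$, the method can give the wrong answer on every prompt with probability close to one, although the reward is arbitrarily close to linear. On the same instance, it is nearly optimal on every prompt at a prescribed radius below $1/N$ (Theorem 3). For $\rho>1/N$ the failure also occurs with all large minibatches.
- **Look-Ahead Weights.** If the adversary accounts for the gain of the coming step, the same update reaches an $\varepsilon$-optimal last iterate in $O(\log(1/\varepsilon))$ iterations, with no error floor (Theorem 4).

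### 1.2 Related Work

The closest result is Theorem 2 of [MSR25], which states convergence to arbitrary accuracy $\varepsilon$. It assumes that all $n$ minibatch weights are at least $q_{\min}$, and that $n$ is at least of order $q_{\min}^{-2}\varepsilon^{-4}$ times the square root of an approximation error. Since $q_{\min}\le1/n$, these conditions cannot hold for small $\varepsilon$ on a fixed misspecified instance. Our lower bounds show that the conclusion itself fails there. Later work on robust RLHF changes the uncertainty set or the objective [JHP26, WLB26]. To our knowledge, the bias of the reweighted Fisher step has not been studied.

Analyses of NPG with function approximation usually contain an error floor [AKLM21, CHS24]. Li, Zhang and Jiang [LZJ26] show that constant regret is unavoidable for a class of offline updates that cannot see the comparator's distribution. In our setting the objective is known exactly, and the floor can be removed.

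Preconditioners correlated with the gradient are known to cause non-convergence of Adam [RKK18] and sign descent [KRSJ19]. Goldshlager, Hu and Lin [GHL25] show that block Kaczmarz with small random blocks converges on average to a weighted least-squares solution. Their example of unbounded bias from nearly singular blocks is the nearest relative of our Theorem 3. Averaging independent sketched least-squares solutions leaves an excess loss of fourth order in the sketch distortion [WGM18]. Our weights are instead adaptive, we use all the data, and we obtain the exact constant.

We borrow several tools. Lemma 3 extends the potential argument of Cesa-Bianchi, Long and Warmuth [CLW96] to changing norms, using the matrix Kantorovich inequality [MO90]. The variance comparisons are of the kind used by Bach [Bac10]. The look-ahead step is a Fisher-matrix version of Newton's method for min-max problems [PMH91], and its local analysis adapts the stable-Hessian argument of [KSJ18].

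## 2 Preliminaries

The prompts $X$ and completions $Y$ are finite sets. The source distribution $p$ on $X$ has $\nu=\min_xp(x)>0$, and $\mathcal Q=\{q:d_{\rm TV}(q,p)\le\rho\}$. Given features with $\|\psi(x,y)\|_2\le1$ and a positive reference policy, we consider the log-linear class

$$\pi_\theta(y|x)\propto\pi_{\rm ref}(y|x)\,e^{\theta^\top\psi(x,y)},\qquad\theta\in\Theta=\{\theta\in\mathbb R^d:\|\theta\|_2\le B\}.$$

For a reward $r$ and $\beta>0$, the KL-regularized value of a prompt is

$$v(\theta;x)=\mathbb E_{y\sim\pi_\theta(\cdot|x)}\Big[r(x,y)-\beta\log\frac{\pi_\theta(y|x)}{\pi_{\rm ref}(y|x)}\Big].$$

Replacing $x$ by a distribution $q$ denotes averaging over $x\sim q$. The robust value is $v_{\rm TV}(\theta)=\min_{q\in\mathcal Q}v(\theta;q)$. We let $\theta^\star$ maximize it over $\Theta$ and write ${\rm Gap}(\theta)=v_{\rm TV}(\theta^\star)-v_{\rm TV}(\theta)$.

The Gibbs policy $\pi_r\propto\pi_{\rm ref}e^{r/\beta}$ is optimal on every prompt. If $v_r(x)$ is its value, then

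$$v(\theta;x)=v_r(x)-R(\theta;x),\qquad R(\theta;x)=\beta\,{\rm KL}\big(\pi_\theta(\cdot|x)\,\|\,\pi_r(\cdot|x)\big).$$

The *approximation error* of the class and the weighted Fisher matrix are

$$\mathcal E=\max_{q\in\mathcal Q}\min_{\theta\in\Theta}R(\theta;q),\qquad F(\pi;q)=\sum_xq(x)\,{\rm Cov}_{y\sim\pi(\cdot|x)}\big(\psi(x,y)\big).$$

The gap is measured against the best policy *within* the class, so a positive $\mathcal E$ does not force a positive gap.

## 3 Reweighted Natural Policy Gradient

> **Algorithm 1: Reweighted NPG [MSR25].** Set $\theta_0=0$. For $t=0,1,\dots$:
> 1. Choose $q_t\in\arg\min_{q\in\mathcal Q}v(\theta_t;q)$.
> 2. Set $\theta_{t+1}=\Pi_\Theta\big(\theta_t+\eta\,F(\pi_{\theta_t};q_t)^{-1}\nabla_\theta v(\theta_t;q_t)\big)$.

This is the full-batch form of the method analyzed in the appendix of [MSR25]. The *minibatch version* replaces $X$ and $p$ in line 1 by the support and the empirical distribution of $n$ fresh samples from $p$. (The pseudocode in the main text of [MSR25] further replaces each prompt's value by the score of one sampled completion. We do not analyze that variant.)

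We write $\alpha=\eta\beta$ for the effective step size. Line 2 moves $\theta_t$ a fraction $\alpha$ of the way to the $q_t$-weighted least-squares fit of $r/\beta$. The iterate is therefore a moving average of models, each fitted to one adversary.

### 3.1 Analysis

#### 3.1.1 The Exact Bias

We work in a regime where the robust optimum can be found efficiently, as Section 4 will show.

**Assumption 1 (Nearly Linear Reward).** There are $\theta_\circ$ with $\|\theta_\circ\|_2\le B-1$, a function $b$ and $\delta>0$ such that $r(x,y)/\beta=\theta_\circ^\top\psi(x,y)+b(x)+e(x,y)$, where $|e|\le\delta$.

**Assumption 2 (Conditioning).** $F(\pi_\theta;q)\succeq\sigma I$ for all $\theta\in\Theta$ and $q\in\mathcal Q$, and $\xi:=\delta/\sqrt\sigma\le1/100$.

Two numbers describe the adversary. The first, $\gamma=\min\{1,\rho/\nu\}$, measures how much it can change the weight of a prompt. The second measures how much it can change the Fisher matrix. It is any $\lambda\in[0,\gamma]$ with $\lambda<1$ such that, for some $G\succ0$,

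$$(1-\lambda)G\preceq F(\pi_r;q)\preceq(1+\lambda)G\qquad\text{for all }q\in\mathcal Q.\tag{1}$$

If $\rho<\nu$, one can always take $\lambda=\gamma$ and $G=F(\pi_r;p)$. Otherwise Assumption 2 supplies some $\lambda<1$. Define

$$c(\gamma,\lambda,\alpha)=\max_{0\le u\le\lambda}\frac{(\gamma^2-u^2)(\Lambda-1+u^2)}{(1-u^2)^2},\qquad\Lambda=\frac1{(1-\alpha/2)^2}.\tag{2}$$

Let $t_0=\lceil\alpha^{-1}\log(B/\xi)\rceil$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\alpha\in(0,1]$. For every $T\ge1$, Algorithm 1 satisfies*

$$\frac1T\sum_{t=t_0}^{t_0+T-1}{\rm Gap}(\theta_t)\le\Big(e^{88\xi}\big(1+c(\gamma,\lambda,\alpha)\big)-1\Big)\mathcal E+\frac{30\beta\xi^2}{\alpha(1-\lambda)T}.$$

As $\xi\to0$, the coefficient of $\mathcal E$ tends to $c(\gamma,\lambda,\alpha)$. The next theorem shows that this constant cannot be improved.

**Theorem 2.** *Fix $\beta,\zeta>0$, $\alpha\in(0,1]$, and $0<\lambda\le\gamma\le1$ with $\lambda<1$. There is an instance with two equally likely prompts, four completions, $d=2$ and $\rho=\gamma/2$ that satisfies Assumptions 1 and 2 and condition (1), with $\xi\le\zeta$ and $\mathcal E>0$, on which*

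$$ {\rm Gap}(\theta_t)\ge\big(c(\gamma,\lambda,\alpha)-\zeta\big)\,\mathcal E\qquad\text{for all }t\ge0.$$

There are two regimes. If $\rho<\nu$, the constant is bounded without reference to the features, and

$$\lim_{\alpha\to0}c(\gamma,\gamma,\alpha)=\frac{\gamma^4}{4(1-\gamma^2)}=\frac{\rho^4}{4\nu^2(\nu^2-\rho^2)}=K\Big(K\Big(\frac{\nu+\rho}{\nu-\rho}\Big)\Big)-1,$$

where $K(z)=(1+z)^2/(4z)$ is the Kantorovich constant. If $\rho\ge\nu$, then $c=\Lambda/(1-\lambda^2)-1$, which is unbounded as $\lambda\to1$.

On two equally likely prompts, every $\phi$-divergence ball is a total variation ball. Changing the divergence therefore does not remove the bias.

The proofs are in Appendices A.2 and A.3. For Theorem 1, we view the residual of the iterate as a moving average of the residuals of the individual fits. We compare this average with two fixed vectors: the best residual in hindsight, and a shrunken copy of it that the policy class need not be able to produce. The second comparison gives the fourth power of $\rho$. For Theorem 2, we construct an oscillation that attains the resulting bound.

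#### 3.1.2 The Breakdown Radius

For a dataset of $N$ distinct prompts, $\nu=1/N$. At this radius the adversary becomes able to delete a prompt, and a small approximation error no longer protects the method.

**Theorem 3.** *Fix $N\ge2$, $\beta>0$, $\alpha,\zeta\in(0,1)$ and radii $0\le\rho'<1/N\le\rho$. There is an instance with uniform $p$ on $X=[N]$, $Y=\{\pm1\}^N$ and uniform $\pi_{\rm ref}$ that satisfies $|r(x,y)-y_x|\le\zeta$ and Assumption 1 with $\delta\le\zeta$, and has the following properties.*

*(a) At radius $\rho$, Algorithm 1 has $\pi_{\theta_t}(y_x=+1\,|\,x)\le\zeta$ for every prompt $x$ and every $t\ge N$.*

*(b) At radius $\rho'$, it has $R(\theta_t;x)\le\zeta$ for every $x$ and all large $t$.*

*(c) If $\rho>1/N$, then for each $t\ge N$ the minibatch version satisfies the conclusion of (a) with probability at least $1-N^2\big(e^{-n/N}+e^{-2n(\rho-1/N)^2}\big)$.*

The rewarded answer on prompt $x$ is $y_x=+1$. Thus the robust method is worse than the untrained policy on every prompt, while ordinary NPG ($\rho'=0$) is nearly optimal on every prompt.

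The proof is in Appendix A.4. The adversary deletes the prompt on which the policy currently does best. The Fisher matrix then loses almost all its curvature in the direction that controls this prompt, and its inverse magnifies a tiny misspecification into a large harmful step. The adversary then moves on to the next best prompt.

## 4 Look-Ahead Weights

The adversary in Algorithm 1 ignores the step that its weights will produce. We add to its objective the gain predicted for that step.

> **Algorithm 2: Reweighted NPG with Look-Ahead.** Run Algorithm 1 with line 1 replaced by
> $$q_t\in\arg\min_{q\in\mathcal Q}\Big\{v(\theta_t;q)+\frac\eta2\,\nabla_\theta v(\theta_t;q)^\top F(\pi_{\theta_t};q)^{-1}\nabla_\theta v(\theta_t;q)\Big\}.$$

The gradient and the Fisher matrix are linear in $q$, so this is a convex program.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold and $\alpha\in(0,3/4]$. For every $t\ge t_0$, Algorithm 2 satisfies*

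$$ {\rm Gap}(\theta_t)\le8\beta\xi^2\,(1-3\alpha/4)^{t-t_0}.$$

The rate does not depend on $\rho$, $\nu$ or $\lambda$, and no lower bound on the weights is needed. The theorem covers all the instances of Theorem 2 with $\alpha\le3/4$. Although the added term is only of order $\eta$, it decides how the adversary mixes nearly tied distributions. The proof is in Appendix A.5.

## 5 Conclusion

Reweighting the Fisher matrix by a best-responding adversary introduces a bias. We have determined its worst-case size for nearly linear rewards, found the radius at which it becomes uncontrolled, and removed it in the well-conditioned regime by changing how the weights are chosen.

Theorem 1 bounds an average over iterations, and the exact worst case for a single late iterate remains open. Theorem 4 needs Assumption 2, which fails for the instance of Theorem 3 at radius $\rho$. The experiments in [MSR25] use a reweighted PPO, to which our results do not directly apply. It would be interesting to know whether several PPO epochs on a reweighted batch have a similar bias.

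## Appendix A Missing Proofs

### A.1 Regression Form and Localization

Define the residual and the seminorm

$$h_\theta=e-(\theta-\theta_\circ)^\top\psi,\qquad\|f\|_{q,\pi}^2=\sum_xq(x)\,{\rm Var}_{y\sim\pi(\cdot|x)}f(x,y).$$

Then $\pi_\theta\propto\pi_re^{-h_\theta}$. We repeatedly use the following *tilting bound*. If $\pi'\propto\pi e^f$ and $\max f-\min f\le\tau$, then $\pi'/\pi\in[e^{-\tau},e^\tau]$. Since ${\rm Var}(g)=\min_m\mathbb E(g-m)^2$, variances under $\pi$ and $\pi'$ also agree within a factor $e^{\tau}$.

Differentiating the value gives $\nabla v(\theta;x)=\beta\,{\rm Cov}_{\pi_\theta}(\psi,h_\theta)$. Let $\hat\theta(\theta,q)$ minimize $\|h_{\theta'}\|_{q,\pi_\theta}$ over $\theta'\in\mathbb R^d$. The normal equations give $\nabla v(\theta;q)=\beta F(\pi_\theta;q)\big(\hat\theta(\theta,q)-\theta\big)$. Hence, before projection, both algorithms perform

$$\theta_{t+1}=(1-\alpha)\theta_t+\alpha\,\hat\theta(\theta_t,q_t).\tag{3}$$

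Let $\pi_{\theta,s}\propto\pi_re^{-sh_\theta}$. For a fixed prompt and $\Psi(s)=\log\mathbb E_{\pi_r}e^{-sh_\theta}$, we have ${\rm KL}(\pi_\theta\|\pi_r)=\Psi'(1)-\Psi(1)=\int_0^1s\Psi''(s)\,ds$. Therefore

$$R(\theta;q)=\beta\int_0^1s\,\|h_\theta\|_{q,\pi_{\theta,s}}^2\,ds.\tag{4}$$

Put $\mathcal B=\{\theta:\|\theta-\theta_\circ\|_2\le3\xi\}\subseteq\Theta$ and $\tau=8\xi$. Since $F\preceq I$, we have $\sigma\le1$ and $\delta\le\xi$. For $\theta\in\mathcal B$ it follows that $|h_\theta|\le4\xi$, so $h_\theta$ has range at most $\tau$ and $R(\theta;x)\le8\beta\xi^2$.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold and $\alpha\in(0,1]$.*

*(a) For any average of the forms $\|\cdot\|^2_{q,\pi_\theta}$ with $q\in\mathcal Q$ and $\theta\in\Theta$, the parameter minimizing the norm of the residual is within $\xi$ of $\theta_\circ$.*

*(b) For any choices $q_t\in\mathcal Q$, the projection is inactive, and $\|\theta_t-\theta_\circ\|_2\le2\xi$ for $t\ge t_0$.*

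*(c) The ball $\mathcal B$ contains $\theta^\star$ and every minimizer of $R(\cdot\,;q)$ over $\Theta$, for each $q\in\mathcal Q$.*

*Proof.* (a) If $\theta'$ is the minimizer, then $(\theta'-\theta_\circ)^\top\psi$ is an orthogonal projection of $e$. So $\sigma\|\theta'-\theta_\circ\|_2^2\le\|e\|^2\le\delta^2$.

(b) By (a) and induction, (3) is a convex combination of points of $\Theta$, and $\|\theta_t-\theta_\circ\|_2\le(1-\alpha)^tB+\xi$.

(c) Let $\theta\in\Theta\setminus\mathcal B$. The policy $\pi_{\theta,s}$ is the tilt of $\pi_{(1-s)\theta_\circ+s\theta}$ by $(1-s)e$. Hence

$$\|h_\theta\|_{q,\pi_{\theta,s}}\ge e^{-\delta}\sqrt\sigma\,\|\theta-\theta_\circ\|_2-\delta>(3e^{-\delta}-1)\delta>\delta.$$

By (4), $R(\theta;q)>\beta\delta^2/2\ge\max_xR(\theta_\circ;x)$ for every $q\in\mathcal Q$. So $\theta$ does not minimize $R(\cdot\,;q)$. Also $v(\theta;q)<v(\theta_\circ;q)$ for every $q\in\mathcal Q$, so $\theta\ne\theta^\star$. ∎

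### A.2 Proof of Theorem 1

The main step is the following lemma, proved at the end of this subsection. It allows the quadratic forms to depend on the past in any way.

**Lemma 2.** *Let $S$ be a subspace of a finite-dimensional space $H$. Let $W_0,\dots,W_{T-1}$ be positive semidefinite forms on $H$, with seminorms $\|\cdot\|_t$. Let $0\le\lambda\le\gamma\le1$, $\lambda<1$ and $\alpha\in(0,1]$. Suppose that:*

1. *on $S$, $(1-\lambda)G\preceq W_t\preceq(1+\lambda)G$ for a positive definite form $G$;*
2. *if $\gamma<1$, then on $H$, $(1-\gamma)P\preceq W_t\preceq(1+\gamma)P$ for a positive definite form $P$.*

*Given $h_0\in H$, let $f_t$ minimize $\|f\|_t$ and let $f^\star$ minimize $\sum_t\|f\|_t^2$, both over $f\in h_0+S$. Set $h_{t+1}=(1-\alpha)h_t+\alpha f_t$. Then*

$$\sum_t\|h_t\|_t^2\le\big(1+c(\gamma,\lambda,\alpha)\big)\sum_t\|f^\star\|_t^2+\frac{2\Gamma}\alpha,$$

*where $\Gamma=\max\{\|h_0-f^\star\|_G^2,\ (\|h_0\|_P+\|f^\star\|_P)^2\}$, and the second entry is omitted if $\gamma=1$.*

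Its proof also gives a second formula for the constant. With $\mu=1-\gamma^2$ and $\kappa=1/(1-\lambda^2)$,

$$1+c(\gamma,\lambda,\alpha)=\max_{\mu\le a\le1}\big[a+\Lambda(1-a)\min\{\kappa,a/\mu\}\big],\tag{5}$$

where $a/\mu=\infty$ if $\mu=0$.

*Proof of Theorem 1.* All sums run over the $T$ steps starting at $t_0$. Let $H$ be the space of functions on $X\times Y$ modulo functions of $x$. Take $S=\{\theta^\top\psi:\theta\in\mathbb R^d\}$, $W_t=\|\cdot\|^2_{q_t,\pi_{\theta_t}}$ and $h_t=h_{\theta_t}$. By (3) and Lemma 1(b), the residuals follow the recursion of Lemma 2.

*Step 1: the forms.* By the tilting bound, $W_t$ is within a factor $e^\tau$ of $\|\cdot\|^2_{q_t,\pi_r}$. If $\gamma<1$, then $|q_t(x)-p(x)|\le\gamma p(x)$ for every $x$. For $z\in[0,1]$, put

$$k_z=\cosh\tau+z\sinh\tau\in[1,e^\tau],\qquad z'=(\sinh\tau+z\cosh\tau)/k_z.$$

Then $(1\pm z)e^{\pm\tau}=k_z(1\pm z')$ and $1-z'^2=(1-z^2)/k_z^2$. So Lemma 2 applies with parameters $\lambda'\le\gamma'$ and forms $k_\lambda G$ and $k_\gamma\|\cdot\|^2_{p,\pi_r}$. The new parameters satisfy $e^{-2\tau}\mu\le\mu'\le\mu$ and $\kappa'\le e^{2\tau}\kappa$.

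*Step 2: the constant.* Write $c$ and $c'$ for the old and new constants, and consider the bracket in (5) for $c'$. If $a\ge\mu$, it is at most $e^{2\tau}(1+c)$. If $\mu'\le a<\mu$, it is at most

$$\mu+\Lambda(1-\mu')\frac\mu{\mu'}\le\mu+\Lambda(1-\mu)+\Lambda(e^{2\tau}-1)\le1+c+4(e^{2\tau}-1).$$

Since $1+4(e^{2\tau}-1)\le e^{8\tau}$, both cases give $1+c'\le e^{8\tau}(1+c)$.

*Step 3: the initial term.* By Lemma 1, $f^\star=h_{\theta'}$ with $\|\theta'-\theta_\circ\|_2\le\xi$, and $\|\theta_{t_0}-\theta_\circ\|_2\le2\xi$. Thus $|f^\star|\le2\xi$ and $|h_{t_0}|\le3\xi$. Also $G\preceq I/(1-\lambda)$ by (1). Hence $\Gamma\le25e^\tau\xi^2/(1-\lambda)$.

*Step 4: the values.* Let $\bar q=\frac1T\sum_tq_t\in\mathcal Q$, and let $\bar\theta$ minimize $R(\cdot\,;\bar q)$ over $\Theta$. By Lemma 1(c), $\bar\theta\in\mathcal B$. Equation (4) and the tilting bound give

$$R(\theta_t;q_t)\le\tfrac\beta2e^\tau\|h_t\|_t^2,\qquad R(\bar\theta;q_t)\ge\tfrac\beta2e^{-2\tau}\|h_{\bar\theta}\|_t^2.$$

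We have $\sum_t\|f^\star\|_t^2\le\sum_t\|h_{\bar\theta}\|_t^2$ and $25e^{2\tau}\le30$. So Lemma 2 yields

$$\frac1T\sum_tR(\theta_t;q_t)\le e^{11\tau}(1+c)\,R(\bar\theta;\bar q)+\frac{30\beta\xi^2}{\alpha(1-\lambda)T}.$$

Since $q_t$ is a worst case for $\theta_t$,

$$ {\rm Gap}(\theta_t)\le v(\theta^\star;q_t)-v(\theta_t;q_t)=R(\theta_t;q_t)-R(\theta^\star;q_t).$$

The last term averages to $R(\theta^\star;\bar q)\ge R(\bar\theta;\bar q)$. The theorem follows because $R(\bar\theta;\bar q)\le\mathcal E$ and $11\tau=88\xi$. ∎

To prove Lemma 2, we first show that a moving average tracks an arbitrary sequence.

**Lemma 3.** *Let $\alpha\in(0,1]$, $\gamma<1$, $P\succ0$ and $(1-\gamma)P\preceq W_t\preceq(1+\gamma)P$. Let $h_{t+1}=(1-\alpha)h_t+\alpha f_t$ for arbitrary vectors $f_t$. For every fixed vector $f$,*

$$\sum_t\|f_t-h_t\|_t^2\le\frac\Lambda{1-\gamma^2}\sum_t\|f_t-f\|_t^2+\frac2\alpha\|h_0-f\|_P^2.$$

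*Proof.* Use $P$ as the inner product and view $W_t$ as an operator. Its spectrum lies in $[1-\gamma,1+\gamma]$, so

$$W_t(2I-W_t)\succeq(1-\gamma^2)I.\tag{6}$$

Let $\Phi_t=\frac2{\alpha(2-\alpha)}\|h_t-f\|_P^2$, $w=f_t-h_t$ and $g=f_t-f$. Then $h_t-f=g-w$ and $h_{t+1}-f=g-(1-\alpha)w$. Therefore

$$\begin{aligned}\|w\|_t^2+\Phi_{t+1}-\Phi_t&=2\sqrt\Lambda\,\langle g,w\rangle-\langle w,(2I-W_t)w\rangle\\&\le\Lambda\langle g,(2I-W_t)^{-1}g\rangle\le\frac\Lambda{1-\gamma^2}\|g\|_t^2.\end{aligned}$$

The first inequality maximizes over $w$, and the second uses (6). Now sum over $t$. ∎

*Proof of Lemma 2.* Put $L=\sum_t\|h_t\|_t^2$, $L^\star=\sum_t\|f^\star\|_t^2$ and $A=\sum_t\|f_t\|_t^2\le L^\star$. Each $f_t$ is $W_t$-orthogonal to $S$. Hence $\langle f_t,f^\star\rangle_t=\|f_t\|_t^2$, and

$$L=A+\sum_t\|f_t-h_t\|_t^2,\qquad\sum_t\|f_t-f^\star\|_t^2=L^\star-A.$$

Apply Lemma 3 in $S$ to the sequences $h_t-f^\star$ and $f_t-f^\star$, with comparator $0$. This gives

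$$L\le A+\Lambda\kappa(L^\star-A)+2\Gamma/\alpha.\tag{7}$$

This suffices if $L^\star=0$. Otherwise let $a=A/L^\star\in[0,1]$.

Suppose $\gamma<1$. Apply Lemma 3 in $H$ with comparator $af^\star$. Since $\sum_t\|f_t-af^\star\|_t^2=A-2aA+a^2L^\star=a(1-a)L^\star$, we get

$$L\le A+\frac\Lambda\mu\,a(1-a)L^\star+2\Gamma/\alpha.\tag{8}$$

We also claim that $a\ge\mu$. Use the inner product $P$, and let $\bar W=\frac1T\sum_tW_t$ and $J=\bar Wf^\star$. The optimality of $f^\star$ gives $J\perp S$, so $\langle J,f_t\rangle=\langle J,f^\star\rangle=L^\star/T$. By (6),

$$\frac1T\sum_tW_t^{-1}\preceq\frac{2I-\bar W}\mu\preceq\frac{\bar W^{-1}}\mu.$$

Cauchy–Schwarz now gives

$$(L^\star)^2=\Big(\sum_t\langle J,f_t\rangle\Big)^2\le A\sum_t\langle J,W_t^{-1}J\rangle\le\frac{AL^\star}\mu,$$

which proves the claim. If $\gamma=1$, the claim is trivial and we use only (7).

Thus $L-2\Gamma/\alpha$ is at most $L^\star$ times the right side of (5). It remains to verify (5). Note that $\mu\kappa\le1$. For $a\ge\mu\kappa$, the bracket equals $a+\Lambda\kappa(1-a)$ and is nonincreasing. If $\mu=0$, the maximum is therefore $\Lambda\kappa=1+c(1,\lambda,\alpha)$. If $\mu>0$, it is attained at some $a=\mu/(1-u^2)$ with $u\in[0,\lambda]$. There the bracket minus one equals

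$$(1-a)\Big(\frac\Lambda{1-u^2}-1\Big)=\frac{(\gamma^2-u^2)(\Lambda-1+u^2)}{(1-u^2)^2},$$

as in (2). ∎

### A.3 Proof of Theorem 2

Both lower bounds use *product instances*. Here $Y=\{\pm1\}^d$, $\pi_{\rm ref}$ is uniform, and

$$\psi(x,y)_k=c_{xk}y_k\quad(c_{xk}>0),\qquad r(x,y)=\beta\big(\omega_x^\top\psi(x,y)+b_x\big).$$

Under $\pi_\theta(\cdot|x)$ the bits are independent, and bit $k$ has variance ${\rm sech}^2(c_{xk}\theta_k)$. It follows that

$$R(\theta;x)=\beta\sum_k{\rm kl}(c_{xk}\theta_k,\,c_{xk}\omega_{xk}),\qquad{\rm kl}(i,j)=\int_j^i(z-j)\,{\rm sech}^2z\,dz.\tag{9}$$

The Fisher matrix is diagonal, and each coordinate of the fit is a weighted mean:

$$\hat\theta(\theta,q)_k=\frac{\sum_xq(x)\,c_{xk}^2\,{\rm sech}^2(c_{xk}\theta_k)\,\omega_{xk}}{\sum_xq(x)\,c_{xk}^2\,{\rm sech}^2(c_{xk}\theta_k)}.\tag{10}$$

*The instance.* By continuity, choose $u\in[0,\lambda)$ at which the expression in (2) is at least $c(\gamma,\lambda,\alpha)-\zeta/2$. Put

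$$s=\frac u\gamma<1,\qquad M=\frac{s(1-\gamma^2)}{1-u^2},\qquad D=\frac{\gamma(1-s^2)}{1-u^2}>0,\qquad\ell=\frac\alpha{2-\alpha}.$$

Direct calculation gives $s-M=uD$, $\ 1-sM=D/\gamma$ and $(1+\ell)^2=\Lambda$.

Take $d=2$, $B=1$, $c_{11}^2=c_{22}^2=(1+s)/2$ and $c_{12}^2=c_{21}^2=(1-s)/2$. Let $z^0=(M-\ell D,\,M+\ell D)$, and for small $\epsilon>0$ set

$$\omega_1=\epsilon\big((1,-1)-z^0\big),\qquad\omega_2=\epsilon\big((-1,1)-z^0\big).$$

Choose the offsets $b_x$ so that $v_r(x)=0$. All constants in $O(\cdot)$ below are independent of $\epsilon$ and $t$.

Assumption 1 holds with $\theta_\circ=0$ and $\delta=O(\epsilon)$. The Fisher matrices on $\Theta$ are at least $\frac{1-u}2{\rm sech}^2(1)\,I$, so $\xi=O(\epsilon)$. The diagonal entries of $F(\pi_r;q)$ are $\frac12\big(1\pm s(q(1)-q(2))\big)+O(\epsilon^2)$, and $|q(1)-q(2)|\le\gamma$. Since $s\gamma=u<\lambda$, condition (1) holds with $G=I/2$ for small $\epsilon$.

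*The trajectory.* Use the coordinates $z=z^0+\theta/\epsilon=(m+w,\,m-w)$. On the square $\|z\|_\infty\le2$, equation (9) gives $R(\theta;x)=\frac{\beta\epsilon^2}2\big(Q_x+O(\epsilon^2)\big)$, where

$$Q_{1},\,Q_2=1-s^2+(m-s)^2+w^2\mp2w(1-sm).$$

When prompt 1 has the larger $R$, the adversary's unique choice is $q=(\frac{1+\gamma}2,\frac{1-\gamma}2)$. By (10), the fit is then within $O(\epsilon^2)$ of

$$z=\Big(\frac{s+\gamma}{1+u},\,\frac{s-\gamma}{1-u}\Big),\qquad\text{that is,}\quad(m,w)=(M,D).$$

Symmetrically, when prompt 2 has the larger $R$, the fit is within $O(\epsilon^2)$ of $(m,w)=(M,-D)$. Let $C\epsilon^2$ bound both errors in the maximum norm of $z$.

We claim that $z_t$ stays within $C\epsilon^2$ of the point with $(m,w)=(M,(-1)^{t+1}\ell D)$. These points lie in $[-1,1]^2$, and the claim holds at $t=0$. At $(M,-\ell D)$ we have $Q_1-Q_2=4\ell D^2/\gamma>0$. So for small $\epsilon$, the adversary upweights prompt 1 throughout the $C\epsilon^2$-neighborhood of this point. Since $(1-\alpha)(-\ell D)+\alpha D=\ell D$, the next iterate is within $(1-\alpha)C\epsilon^2+\alpha C\epsilon^2$ of $(M,\ell D)$. Odd steps are symmetric.

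*The gap.* At either point of the cycle,

$$\begin{aligned}\max_{q\in\mathcal Q}\sum_xq(x)Q_x&=1-s^2+(M-s)^2+\ell^2D^2+2\gamma\ell D(1-sM)\\&=1-s^2+D^2(u^2+\Lambda-1).\end{aligned}$$

At $(m,w)=(s,0)$ we have $Q_1=Q_2=1-s^2$. Using this point as a comparator gives

$$ {\rm Gap}(\theta_t)\ge\tfrac{\beta\epsilon^2}2\big(D^2(u^2+\Lambda-1)-O(\epsilon^2)\big),\qquad\mathcal E\le\tfrac{\beta\epsilon^2}2\big(1-s^2+O(\epsilon^2)\big).$$

Moreover $\mathcal E>0$, because $\omega_1\ne\omega_2$. Finally, $D^2/(1-s^2)=(\gamma^2-u^2)/(1-u^2)^2$. Taking $\epsilon$ small completes the proof. ∎

### A.4 Proof of Theorem 3

*The instance.* Let $A=2/\beta$, and choose $L>0$ such that $A+1-\alpha(1-\alpha)^{N-1}L\le\log\zeta$. Take the product instance with $d=N$ and

$$c_{xx}=\tfrac12,\quad\omega_{xx}=A,\qquad c_{xk}=\epsilon,\quad\omega_{xk}=-L\quad(k\ne x),$$

with offsets $|b_x|\le\epsilon$ to be chosen below. Let $\theta_\circ=(A,\dots,A)$. Choose $B$, independently of $\epsilon$, so that $B\ge\|\theta_\circ\|_2+1$ and $\Theta$ contains the cube $[-L,A]^N$.

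For small $\epsilon$, we have $\|\psi\|_2\le1$ and $|r(x,y)-y_x|\le\zeta$, and Assumption 1 holds with $\delta=N\epsilon(A+L)\le\zeta$. By (10), each coordinate of a fit lies in $[-L,A]$. The iterates therefore stay in the cube. Coordinate $k$ of the fit equals $-L$ whenever $q(k)=0$.

On the cube, (9) gives

$$v(\theta;x)=C_\epsilon-\beta\,{\rm kl}(\theta_x/2,A/2)+O(\epsilon),$$

where $C_\epsilon$ does not depend on $x$ or $\theta$. The function $-{\rm kl}(\cdot/2,A/2)$ is continuous and strictly increasing on $[-L,A]$. By compactness, for small $\epsilon$, every prompt $k$ of highest value satisfies

$$\theta_k\ge\max_j\theta_j-1.\tag{11}$$

*Avoiding ties.* When the prompt values are distinct, the adversary's weights are unique. It moves mass to the lowest-valued available prompt and takes this mass from the others in decreasing order of value. In particular, the highest-valued prompt gets weight zero if all prompts are available and its nominal mass is at most $\rho$.

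Such weights are determined by an ordering of the prompts and by the center of the ball, which is $p$ or an empirical distribution. There are countably many possibilities. Since (10) does not involve the offsets, the parameters reachable from $0$ with these weights form a countable set that is independent of the offsets. We choose the offsets outside countably many hyperplanes, so that the prompt values are distinct at every point of this set. By induction, no tie ever occurs at radius $\rho$.

*Part (a).* Let $k_j$ be the highest-valued prompt at time $j$, and let $\Delta_{j,k}=A-\theta_{j,k}\ge0$. By (3), and because $q_j(k_j)=0$,

$$\Delta_{j+1,k}\ge(1-\alpha)\Delta_{j,k}\ \text{ for all }k,\qquad\Delta_{j+1,k_j}\ge\alpha L.$$

Fix $t\ge N$. Two of the $N+1$ prompts $k_{t-N},\dots,k_t$ coincide, say $k_i=k_j$ with $i<j$. Then $\Delta_{j,k_j}\ge\alpha(1-\alpha)^{j-i-1}L$. By (11), $\Delta_{j,k}\ge\alpha(1-\alpha)^{j-i-1}L-1$ for every $k$. Continuing to time $t$ gives

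$$\Delta_{t,k}\ge\alpha(1-\alpha)^{N-1}L-1\qquad\text{for every }k.$$

So $\theta_{t,x}\le\log\zeta$ for every $x$, and $\pi_{\theta_t}(y_x=+1|x)=1/(1+e^{-\theta_{t,x}})\le\zeta$.

*Part (b).* At radius $\rho'$, every weight is at least $1/N-\rho'$. Hence the Fisher matrices on $\Theta$ are at least $\sigma I$, with $\sigma=\frac14(1/N-\rho')\,{\rm sech}^2(B/2)$ independent of $\epsilon$. For small $\epsilon$, Assumption 2 holds and $8\beta\xi^2\le\zeta$. Lemma 1(b) then gives $\theta_t\in\mathcal B$, and so $R(\theta_t;x)\le\zeta$, for all $t\ge t_0$.

*Part (c).* The proof of (a) needs $q_j(k_j)=0$ only for $j=t-N,\dots,t-1$. This holds if, in each of these $N$ batches, every prompt appears and has frequency at most $\rho$. A given prompt is absent from a given batch with probability at most $e^{-n/N}$. By Hoeffding's inequality, its frequency exceeds $\rho$ with probability at most $e^{-2n(\rho-1/N)^2}$. A union bound over prompts and batches finishes the proof. ∎

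### A.5 Proof of Theorem 4

By Lemma 1, the ball $\mathcal B$ contains $\theta^\star$ and all iterates from time $t_0$ on. Fix $t\ge t_0$, and write $g_q=\nabla v(\theta_t;q)$ and $F_q=F(\pi_{\theta_t};q)$.

*Quadratic bounds.* A second differentiation gives

$$w^\top\nabla^2v(\theta;x)\,w=-\beta\,\mathbb E_{\pi_\theta}\Big[\big(w^\top\psi-\mathbb E_{\pi_\theta}w^\top\psi\big)^2\big(1-h_\theta+\mathbb E_{\pi_\theta}h_\theta\big)\Big].$$

For $\theta\in\mathcal B$, the last factor lies in $[1-\tau,1+\tau]$, and $F(\pi_\theta;q)$ is within a factor $e^{2\tau}$ of $F_q$. Since $\tau\le0.08$, we have $(1+\tau)e^{2\tau}\le4/3$ and $(1-\tau)e^{-2\tau}\ge3/4$. Taylor's theorem therefore gives, whenever $\theta_t+w\in\mathcal B$,

$$-\tfrac{2\beta}3\,w^\top F_qw\ \le\ v(\theta_t+w;q)-v(\theta_t;q)-g_q^\top w\ \le\ -\tfrac{3\beta}8\,w^\top F_qw.\tag{12}$$

*The step is a saddle point.* Define

$$m(q,w)=v(\theta_t;q)+g_q^\top w-\frac\beta{2\alpha}\,w^\top F_qw.$$

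The adversary in Algorithm 2 minimizes $\max_wm(q,w)$, and the step $w_t=\theta_{t+1}-\theta_t$ maximizes $m(q_t,\cdot)$. The function $m$ is affine in $q$ and $F_{q_t}\succ0$. So the derivative of $\max_wm(\cdot,w)$ at $q_t$ in the direction $q-q_t$ equals $m(q,w_t)-m(q_t,w_t)$. This derivative is nonnegative for $q\in\mathcal Q$, and hence

$$\min_{q\in\mathcal Q}m(q,w_t)=m(q_t,w_t)=\max_wm(q_t,w).$$

*Contraction.* Since $\alpha\le3/4$, the left inequality in (12) gives $v_{\rm TV}(\theta_{t+1})\ge\min_qm(q,w_t)$. Put $s=3\alpha/4$ and $w^\star=\theta^\star-\theta_t$. By the right inequality in (12),

$$\begin{aligned}v_{\rm TV}(\theta_{t+1})\ge m(q_t,sw^\star)&=v(\theta_t;q_t)+s\Big(g_{q_t}^\top w^\star-\tfrac{3\beta}8\,w^{\star\top}F_{q_t}w^\star\Big)\\&\ge(1-s)\,v(\theta_t;q_t)+s\,v(\theta^\star;q_t)\\&\ge(1-s)\,v_{\rm TV}(\theta_t)+s\,v_{\rm TV}(\theta^\star).\end{aligned}$$

Thus ${\rm Gap}(\theta_{t+1})\le(1-3\alpha/4)\,{\rm Gap}(\theta_t)$. Finally, ${\rm Gap}(\theta_{t_0})\le\max_xR(\theta_{t_0};x)\le8\beta\xi^2$. ∎
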